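# A short proof of the $L_1$-rates for Polonik's density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Polonik's density estimator is obtained by stacking the sets which maximize the empirical excess mass over a class $\mathbb C$. We give a short proof of its $L_1$-rates of convergence for bounded densities whose level sets belong to $\mathbb C$. The class is either a VC-class satisfying a measurability condition, or a class whose metric entropy with inclusion grows at most polynomially. The proof measures, at each point, the length of the set of levels at which that point is misclassified. This reduces the problem to a single penalized supremum of the empirical process, which is bounded by elementary means. The resulting bounds hold in expectation for finite samples and need no assumption on critical levels.

## 1. Introduction

We reconsider the estimation of a density $f$ on $\mathbf R^d$ whose level sets $\Gamma(\lambda)=\{f\ge\lambda\}$, $\lambda>0$, belong to a known class $\mathbb C$. Polonik [10] estimates each level set by the excess mass method of Hartigan [5] and Müller and Sawitzki [9], and integrates the indicators of the estimated sets over $\lambda$. For the intervals $[0,x]$ this gives the estimator of Grenander [3]. The relation to maximum likelihood under order restrictions is studied in [11].

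The main results of [10], Theorems 3.2 and 3.4, concern bounded densities in this model. They give the $L_1$-rate $\Psi(\alpha_n)$, where $\Psi(\eta)=\int\min(f,\eta)\,dx$ and $\alpha_n$ is determined by the size of $\mathbb C$. It is assumed there that $\lambda\mapsto\mathrm{Leb}(\Gamma(\lambda))$ is differentiable except at finitely many "critical" levels.

The proof in [10], which is the only one known to us, estimates the error level by level. Neighbourhoods of the critical levels are cut out and handled with earlier consistency results. The other levels are weighted by means of the above derivative and controlled uniformly by peeling. This requires the exponential inequalities of Alexander [1], one of which has to be extended from sets to functions.

We fix the point instead of the level. Let $m(x)$ be the length of the set of levels at which the true and the estimated set disagree about $x$. A mistake at level $\lambda$ costs $|f(x)-\lambda|$ in excess mass, so the mistakes at $x$ cost at least $m(x)^2/4$ in total. This quadratic bound holds for every density, and it replaces all regularity assumptions on the levels. If $f\le M$ and the model is correct, it leads in a few lines to the deterministic inequality

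$$
\int|f_n-f|\,dx\ \le\ 10\,\Psi(Mt)+\frac{4Z_n(t)}{t},\qquad 0<t\le1, \tag{1.1}
$$

where $f_n$ is the estimator, $F$ and $F_n$ are the true and the empirical distribution, and

$$
Z_n(t)=\sup_{C,D\in\mathbb C}\big[(F_n-F)(C)-(F_n-F)(D)-tF(C\,\Delta\,D)\big]. \tag{1.2}
$$

No level appears in (1.2), and the linear penalty makes peeling unnecessary. We bound $Z_n(t)$ from first principles, quoting only Sauer's counting lemma.

Several ingredients have precedents. The comparison of excess masses at a fixed level, and the use of the total mass of $f_n$ to discard levels, come from [10]. Bounding a squared error by classification regrets integrated over thresholds is the idea of the probing reduction of Langford and Zadrozny [6]. Penalized suprema like (1.2) occur in Wegkamp [14], Lecué and Mitchell [7], and Liang, Rakhlin and Sridharan [8]. Our treatment of VC-classes is a variant of Lemmas 4 and 5 of Zhivotovskiy and Hanneke [15], and uses the second sample of Vapnik and Chervonenkis [13]. Chaining with brackets is classical [1, 2]. Our contribution is the reduction (1.1) and the resulting proof.

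Section 2 recalls the estimator. Section 3 states the results, numbered like their counterparts in [10]. Section 4 contains some remarks, and all proofs are in Section 5.

## 2. The density estimator

Let $X_1,X_2,\dots$ be independent with distribution $F$ and Lebesgue density $f$. Let $\mathbb C$ be a class of measurable subsets of $\mathbf R^d$. We write $f\in\mathcal F_{\mathbb C}$ if $\Gamma(\lambda)\in\mathbb C$ for all $\lambda>0$. Put $H_{n,\lambda}=F_n-\lambda\,\mathrm{Leb}$. Throughout we assume:

**(A)** *The class $\mathbb C$ contains $\emptyset$, and for every $\lambda>0$ the maximum of $H_{n,\lambda}$ over $\mathbb C$ is attained at a set $\Gamma_n(\lambda)$. For each sample, these sets are chosen so that $1_{\Gamma_n(\lambda)}(x)$ is measurable in $(x,\lambda)$.*

The estimator is

$$
f_n(x)=\int_0^\infty 1_{\Gamma_n(\lambda)}(x)\,d\lambda .
$$

The sets $\Gamma_n(\lambda)$ need not be nested. In [10] they are chosen piecewise constant in $\lambda$, so that the measurability in (A) holds. There the maximizers at high levels, which are Lebesgue null sets, are also replaced by $\emptyset$. By Fubini's theorem this changes $f_n$ only on a null set, so our results cover that version.

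Let $d_1$ denote the $L_1$-distance.

**Proposition 2.1:** *We have $\int f_n\,dx\le1$, and hence $d_1(f_n,f)\le2\int(f-f_n)^+dx$.*

## 3. Asymptotic results

A star denotes the measurable cover, and $\|F_n-F\|_{\mathbb C}=\sup_{C\in\mathbb C}|F_n(C)-F(C)|$. Put

$$
\varphi(\lambda)=\mathrm{Leb}(\Gamma(\lambda)),\qquad \Psi(\eta)=\int_0^\eta\varphi(\lambda)\,d\lambda=\int\min(f,\eta)\,dx,
$$

$$
R_n(\lambda)=(F_n-F)(\Gamma_n(\lambda))-(F_n-F)(\Gamma(\lambda)).
$$

The following inequalities hold pointwise for the integrand $\min(f,\cdot)$, and therefore for $\Psi$:

$$
\Psi(c\eta)\le\max(c,1)\,\Psi(\eta)\quad(c>0),\qquad \Psi(Mt)\ge t\quad\text{if } f\le M,\ 0\le t\le1. \tag{3.1}
$$

**Theorem 3.1 (Consistency):** *Let $f\in\mathcal F_{\mathbb C}$. For $0<\eta\le L<\infty$,*

$$
d_1(f_n,f)\le\frac2\eta\int_\eta^LR_n(\lambda)\,d\lambda+4\Psi(\eta)+2\int_L^\infty\varphi(\lambda)\,d\lambda .
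$$

*If $\|F_n-F\|_{\mathbb C}^*\to0$ almost surely, then $d_1(f_n,f)^*\to0$ almost surely.*

### Rates of convergence:

A class $\mathbb C$ is a *$(v,k)$-constructible VC-class* if its members arise, through one fixed expression in $\cap$, $\cup$ and complementation, from $k$ members of a class which shatters no set of $v$ points. For such classes we use the following measurability condition.

**(B)** *For each $N$ and each $I\subset\{1,\dots,N\}$, the set of $(x_1,\dots,x_N)$ such that $\{i:x_i\in C\}=I$ for some $C\in\mathbb C$ is measurable for the completion of $F^N$.*

**Theorem 3.2:** *Let $\mathbb C$ be a $(v,k)$-constructible VC-class satisfying (B). Let $f\in\mathcal F_{\mathbb C}$ and $f\le M<\infty$. Then for all $n\ge1$,*

$$
E\,d_1(f_n,f)^*\le50\,\Psi(M\alpha_n),\qquad \alpha_n=\Big(\frac{vk\log(2n+1)}n\Big)^{1/3}.
$$

*In particular, $d_1(f_n,f)^*=O_P\big(\Psi(n^{-1/3}(\log n)^{1/3})\big)$.*

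**Remark 3.3:** Condition (B) holds whenever the suprema $\sup_{C\in\mathbb C}\sum_i\pm1_C(x_i)$ are measurable. Indeed, put the plus signs exactly on $I$. The set in (B) is then the set where the supremum equals $\#I$. For intervals, halfspaces, balls, ellipsoids and their fixed Boolean combinations, the set is semialgebraic, so (B) holds.

In [10] measurability is ensured by Alexander's "$n$-deviation measurability", with the definition left to [1]. We use the explicit condition (B) in its place and do not claim a formal comparison of the two conventions. The remaining theorems need neither.

For larger classes, let $N_I(\varepsilon,\mathbb C,F)$ be the least size of a family of measurable sets with the following property: for each $C\in\mathbb C$ the family contains sets $C^-\subset C\subset C^+$ with $F(C^+\setminus C^-)<\varepsilon$.

**Theorem 3.4:** *Suppose that for some $A,r>0$,*

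$$
\log N_I(\varepsilon,\mathbb C,F)\le A\varepsilon^{-r}\qquad\text{for all }\varepsilon>0. \tag{3.2}
$$

*Let $f\in\mathcal F_{\mathbb C}$ and $f\le M<\infty$. Then there is a constant $K=K(A,r)$ such that for all $n\ge3$,*

$$
E\,d_1(f_n,f)^*\le K\,\Psi(M\alpha_n),\qquad
\alpha_n=\begin{cases}n^{-1/(3+r)},&r<1,\\ n^{-1/4}(\log n)^{1/2},&r=1,\\ n^{-1/(2r+2)},&r>1.\end{cases}
$$

*In particular, $d_1(f_n,f)^*=O_P(\Psi(\alpha_n))$.*

The model assumption $f\in\mathcal F_{\mathbb C}$ is not repeated in the statement of Theorem 3.4 of [10], but it is used in the proof there and cannot be omitted. For $r=1$, the sequence in [10] is the larger one $n^{-1/4}\log n$.

### Uniform distributions:

**Theorem 3.5:** *Let $F$ be uniform on a set $S\in\mathbb C$ with $0<\mathrm{Leb}(S)<\infty$. Then for $0<\beta<1$,*

$$
d_1(f_n,f)\le2\beta+4\log(1/\beta)\,\|F_n-F\|_{\mathbb C}.
$$

*Thus, if $\|F_n-F\|^*_{\mathbb C}=O_P(\beta_n)$ with $0<\beta_n\to0$, then $d_1(f_n,f)^*=O_P(\beta_n\log(1/\beta_n))$.*

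## 4. Concluding remarks

◆ *Assumptions which are not needed:* The density may have infinitely many flat parts or other critical levels. Also, $\mathbb C$ need not be normalizing in the sense of [10], that is, it need not contain a set which covers the sample.

◆ *Uniformity in $f$:* The constants in Theorems 3.2 and 3.4 do not involve $f$. Consider a family of densities satisfying the hypotheses with the same $M$ and the same $v,k$, respectively $A,r$. The maximal risk over this family is at most a constant times $\sup_f\Psi_f(M\alpha_n)$ (compare Theorem 4.1 of [10]).

◆ *Sharpness:* We prove upper bounds only. Like [10], Theorem 3.2 has a logarithmic factor which is absent from the exact rate of the Grenander estimator in Groeneboom [4].

## 5. Proofs

**Proof of Proposition 2.1:** Let $e(\lambda)=\max_{C\in\mathbb C}H_{n,\lambda}(C)$. This function is nonincreasing, and $0\le e\le1$ because $\emptyset\in\mathbb C$. In particular, $\mathrm{Leb}(\Gamma_n(\lambda))<\infty$. For $\lambda>h>0$,

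$$
e(\lambda-h)\ge H_{n,\lambda-h}(\Gamma_n(\lambda))=e(\lambda)+h\,\mathrm{Leb}(\Gamma_n(\lambda)).
$$

Integration over $(h,T)$ gives $h\int_h^T\mathrm{Leb}(\Gamma_n(\lambda))\,d\lambda\le\int_0^he(\lambda)\,d\lambda\le h$. Divide by $h$, and let $T\to\infty$ and $h\to0$. By Fubini's theorem, $\int f_n\,dx\le1$. The second assertion follows from $|f_n-f|=2(f-f_n)^++f_n-f$. □

The next lemma is the basis of all four theorems. Its proof, like that of Lemma 5.2, is given at the end of the section. Put $D(\lambda)=\Gamma_n(\lambda)\,\Delta\,\Gamma(\lambda)$.

**Lemma 5.1:** *Let $f\in\mathcal F_{\mathbb C}$, let $\Lambda\subset(0,\infty)$ be a bounded interval, and put $m(x)=\int_\Lambda1_{D(\lambda)}(x)\,d\lambda$. Then for all $\lambda,\eta>0$,*

$$
\int_{D(\lambda)}|f-\lambda|\,dx\le R_n(\lambda), \tag{5.1}
$$

$$
\frac14\int m^2\,dx\le\int_\Lambda R_n(\lambda)\,d\lambda<\infty, \tag{5.2}
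$$

$$
d_1(f_n,f)\le2\Psi(\eta)+\frac1{2\eta}\int m^2\,dx+2\int_{(0,\infty)\setminus\Lambda}\varphi(\lambda)\,d\lambda. \tag{5.3}
$$

**Proof of Theorem 3.1:** Insert (5.2) into (5.3) with $\Lambda=[\eta,L]$ to obtain the inequality. Its first term is at most $4(L/\eta)\|F_n-F\|_{\mathbb C}$. The other two terms tend to zero as $\eta\to0$ and $L\to\infty$, since $\int_0^\infty\varphi\,d\lambda=1$. □

**Proof of Theorems 3.2 and 3.4:** We first prove (1.1). Take $\Lambda=(0,M]$. By the definition of $Z_n$ we have $R_n(\lambda)\le Z_n(t)+tF(D(\lambda))$. Fubini's theorem gives $\int_\Lambda F(D(\lambda))\,d\lambda=\int fm\,dx$. Hence, by (5.2),

$$
\frac14\int m^2dx\le MZ_n(t)+t\int fm\,dx\le MZ_n(t)+\frac18\int m^2dx+2t^2\int f^2dx .
$$

Since $\int f^2dx\le M$, this yields $\int m^2dx\le8M(Z_n(t)+2t^2)$. Now use (5.3) with $\eta=Mt$. Its last term vanishes, so

$$
d_1(f_n,f)\le2\Psi(Mt)+8t+4Z_n(t)/t .
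$$

By (3.1) this implies (1.1). It remains to bound $Z_n$.

**Lemma 5.2:**

(a) *With $\mathbb C$ and $\alpha_n$ as in Theorem 3.2, $E\,Z_n(\alpha_n)^*\le10\,\alpha_n^2$ whenever $\alpha_n\le1$.*

(b) *With $\mathbb C$ and $\alpha_n$ as in Theorem 3.4, $E\,Z_n(\alpha_n)^*\le K'(A,r)\,\alpha_n^2$ for $n\ge3$.*

Put $t=\alpha_n$ in (1.1), take expectations, and use $\alpha_n\le\Psi(M\alpha_n)$. This gives the two theorems, with constants $50$ and $10+4K'$. The case $\alpha_n>1$ occurs only in Theorem 3.2, and there it is trivial because $\Psi(M\alpha_n)=1$ and $d_1(f_n,f)\le2$. The $O_P$-statements follow from Markov's inequality and (3.1). □

**Proof of Theorem 3.5:** Here $f=M1_S$ with $M=1/\mathrm{Leb}(S)$. For $0<\lambda<M$, inequality (5.1) gives

$$
\mathrm{Leb}(S\setminus\Gamma_n(\lambda))\le\min\Big\{\frac{2\|F_n-F\|_{\mathbb C}}{M-\lambda},\ \frac1M\Big\}.
$$

By Proposition 2.1, $d_1(f_n,f)\le2\int_0^M\mathrm{Leb}(S\setminus\Gamma_n(\lambda))\,d\lambda$. Use the first bound for $\lambda\le(1-\beta)M$ and the second for the remaining levels. □

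### Proofs of the lemmas:

**Proof of Lemma 5.1:** The function $f-\lambda$ is nonnegative on $\Gamma(\lambda)$ and negative elsewhere. Therefore

$$
\begin{aligned}
\int_{D(\lambda)}|f-\lambda|\,dx&=(F-\lambda\,\mathrm{Leb})(\Gamma(\lambda))-(F-\lambda\,\mathrm{Leb})(\Gamma_n(\lambda))\\
&=R_n(\lambda)+H_{n,\lambda}(\Gamma(\lambda))-H_{n,\lambda}(\Gamma_n(\lambda)).
\end{aligned}
$$

Since $\Gamma(\lambda)\in\mathbb C$ and $\Gamma_n(\lambda)$ is a maximizer, (5.1) follows.

Fix $x$. The set $I_x=\{\lambda\in\Lambda:x\in D(\lambda)\}$ has length $m(x)$, and the part of it within distance $s$ of $f(x)$ has length at most $2s$. Hence

$$
\int_{I_x}|f(x)-\lambda|\,d\lambda\ge\int_0^{m(x)/2}(m(x)-2s)\,ds=\frac{m(x)^2}4 .
$$

Integrate over $x$, interchange the integrals and apply (5.1). As $R_n\le2$, this proves (5.2).

Finally, $(f-f_n)^+(x)\le\int_0^\infty1_{\Gamma(\lambda)\setminus\Gamma_n(\lambda)}(x)\,d\lambda$. The levels outside $\Lambda$ contribute a function whose integral is at most $\int_{(0,\infty)\setminus\Lambda}\varphi\,d\lambda$. The levels in $\Lambda$ contribute at most

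$$
\min(f,m)\le\min(f,\eta)+(m-\eta)^+\le\min(f,\eta)+\frac{m^2}{4\eta}.
$$

Integration and Proposition 2.1 give (5.3). □

**Proof of Lemma 5.2:** Write $Fg=\int g\,dF$, $\mathcal G=\{1_C-1_D:C,D\in\mathbb C\}$ and $t=\alpha_n$. Then

$$
Z_n(t)=\sup_{g\in\mathcal G}\big[(F_n-F)g-tF|g|\big].
$$

Both parts use the following fact. If $s>0$ and $Ee^{sY_j}\le1$ for $j=1,\dots,N$, then by Jensen's inequality

$$
E\max_jY_j\le\frac1s\log\sum_jEe^{sY_j}\le\frac{\log N}s . \tag{5.4}
$$

*Part (a).* Let $X_1',\dots,X_n'$ be an independent copy of the sample, and put

$$
W=\max_{g\in\mathcal G}\sum_{i=1}^n\big[g(X_i)-g(X_i')-t|g(X_i')|\big].
$$

The value of $W$ is determined by which subsets of the $2n$ indices are picked out by $\mathbb C$, so $W$ is measurable by (B). For fixed $g$, the sum has mean $n[(F_n-F)g-tF|g|]$ with respect to the second sample. Thus $nZ_n(t)\le E(W\mid X_1,\dots,X_n)$ almost surely, and $nE\,Z_n(t)^*\le EW$.

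Take independent uniform signs $\sigma_i$, and interchange $X_i$ and $X_i'$ whenever $\sigma_i=-1$. This preserves the law of $W$ and turns the $i$-th summand into $\sigma_ia_i-tb_i/2$, where

$$
a_i=g(X_i)-g(X_i')+\tfrac t2\big(|g(X_i)|-|g(X_i')|\big),\qquad b_i=|g(X_i)|+|g(X_i')|.
$$

We have $|a_i|\le\frac32b_i$ and $b_i\le2$, so $a_i^2\le\frac92b_i$. With $s=t/5$, the inequality $\cosh y\le e^{y^2/2}$ gives

$$
E_\sigma\, e^{s(\sigma_ia_i-tb_i/2)}\le\exp\big(\tfrac94s^2b_i-\tfrac12stb_i\big)\le1 .
$$

Sauer's lemma [12] states that a class which shatters no set of $v$ points picks out at most $\sum_{j<v}\binom Nj\le(N+1)^v$ subsets of any $N$ points. Hence $\mathcal G$ has at most $(2n+1)^{2vk}$ restrictions to the two samples. Applying (5.4) conditionally on the samples, we obtain

$$
E\,Z_n(t)^*\le\frac{10\,vk\log(2n+1)}{nt}=10\,t^2 .
$$

*Part (b).* Let $|g|\le1$ and $0<u\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $Ee^{ug(X_1)}\le\exp(uFg+u^2F|g|)$. So (5.4) applies with $s=nu$, and for any $N$ such functions

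$$
E\max_g\big[(F_n-F)g-uF|g|\big]\le\frac{\log N}{nu}. \tag{5.5}
$$

Put $\delta=n^{-1/(1+r)}$. In each of the three cases,

$$
\delta\le t^2\le t\le1\qquad\text{and}\qquad nt^{3+r}\ge1. \tag{5.6}
$$

Let $\varepsilon_j=2^{-j}t$, and let $J\ge0$ be the last index with $\varepsilon_J\ge\delta$. For each $j\le J$ fix a family of sets as in (3.2) at scale $\varepsilon_j$. To $g=1_C-1_D$ assign $g_j=1_{C^+}-1_{D^-}$, with $C^+$ and $D^-$ taken from this family. Then

$$
g\le g_j,\qquad |g_j|\le1,\qquad F(g_j-g)\le2\varepsilon_j,
$$

and there are at most $\exp(2A\varepsilon_j^{-r})$ functions $g_j$. The increments $h_j=(g_j-g_{j-1})/2$ satisfy $|h_j|\le1$ and $F|h_j|\le3\varepsilon_j$, and there are at most $\exp(4A\varepsilon_j^{-r})$ of them.

We have $(F_n-F)g\le(F_n-F)g_J+4\delta$ and $F|g|\ge F|g_0|-2t$. Telescoping therefore gives

$$
Z_n(t)\le\max_{g_0}\big[(F_n-F)g_0-tF|g_0|\big]+2\sum_{j=1}^J\max_{h_j}(F_n-F)h_j+2t^2+4\delta .
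$$

Apply (5.5) to the first maximum with $u=t$. Apply it to the $j$-th maximum in the sum with $u=(n\varepsilon_j^{1+r})^{-1/2}$, which is at most $1$ because $\varepsilon_j\ge\delta$. That maximum then has expectation at most $4A\varepsilon_j^{-r}/(nu)+3u\varepsilon_j$. Consequently,

$$
E\,Z_n(t)^*\le\frac{2A}{nt^{1+r}}+2t^2+4\delta+(8A+6)\,n^{-1/2}\sum_{j=1}^J\varepsilon_j^{(1-r)/2}.
$$

By (5.6), the first three terms add up to at most $(2A+6)t^2$. For the last term, with $c_r$ depending only on $r$,

$$
n^{-1/2}\sum_{j=1}^J\varepsilon_j^{(1-r)/2}\le
\begin{cases}
c_r\,n^{-1/2}t^{(1-r)/2}=c_r\,t^2,&r<1,\\
n^{-1/2}J\le n^{-1/2}\log n=t^2,&r=1,\\
c_r\,n^{-1/2}\delta^{(1-r)/2}=c_r\,t^2,&r>1.
\end{cases}
$$

Here we summed a geometric series for $r\ne1$ and used $2^J\le1/\delta=\sqrt n$ for $r=1$. □
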